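\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BV}{\mathrm{BV}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\SKL}{SKL}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\bf The Error Rate of Conditional Support Points:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional support points compress a large data set before a conditional density is fitted. The main theorem of Chen and Zhang (2022) asserts that the penalized likelihood estimator built on these points has the rate known for independent data, under the same assumptions. We show that, with those assumptions in their standard form, the assertion is false, even with the number of cells used in their simulations. We then prove two corrected versions by one short argument, which uses no earlier rate theorem. If the quantile levels in the algorithm are randomized, the asserted rate holds with no further assumption. For the unchanged algorithm, it holds under a regularity condition and a bound on the number of cells. In Sobolev spaces the regularity condition is automatic, and $n$ points may be spread over $O(n^{1/2})$ equal cells.
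\end{abstract}

\noindent{\it Keywords:} Conditional density; Data reduction; Induced order statistics; Koksma's inequality; Smoothing spline; Stratified sampling.

\section{Introduction}

Density regression estimates the entire distribution of a response $Y$ as a function of covariates $\bX\in\mathcal X\subset\mathbb R^d$. Smoothing splines do this flexibly \citep{gu95}, but they are expensive when the sample size $N$ is large. One remedy is to fit the model to $n\le N$ well-chosen points. Building on the support points of \citet{mj}, \citet{cz} divide $\mathcal X$ into $K$ cells and compress the responses in each cell by minimizing the energy distance.

Our subject is the main theorem of \citet{cz}, their Theorem~3. It states that the squared $L_2$ error of the fitted conditional distribution function is
\begin{equation}\label{rate}
O_p(n^{-1}\lambda^{-1/r}+\lambda^p),
\end{equation}
where $\lambda$ is the smoothing parameter, $r$ describes the penalty and $p$ the smoothness of the truth. The argument outlined there starts from Theorem~A.2 of \citet{gu95}, which gives \eqref{rate} for independent data. It then uses the optimality of support points to compare the two estimators. That optimality, however, concerns empirical distributions, and it need not survive smoothing.

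We analyze the estimator directly, in three steps. Differentiating the criterion once reduces the problem to two linear statistics of the selected points. Conditioning on the responses and cell labels makes those points independent. What remains is the error of a one-dimensional midpoint rule. This last error is not always negligible, so we do not prove the theorem as printed. We establish the following instead.
\begin{enumerate}[(i)]
\item The printed statement has a counterexample with $K\sim n^\gamma$ for every $\gamma\in(0,1)$. This includes the choice $K=n^{3/5}$ of \citet{cz} (Theorem~\ref{thm:counter}).
\item When the midpoints are replaced by random levels, \eqref{rate} holds in full generality, for every partition and every $N\ge n$ (Theorem~\ref{thm:main}(a)).
\item For the unchanged algorithm, under a regularity assumption, \eqref{rate} holds with one explicit extra term. The term is absorbed when $K$ is not too large (Theorem~\ref{thm:main}(b)).
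\end{enumerate}
The four assumptions of \citet{cz} are listed in a supplement that is not part of their arXiv version and that we have not seen. Their main text uses the same four assumptions to state Gu's theorem for independent data. We therefore work with the standard conditions of that theory, written out in Section~\ref{sec:ple}.

The ingredients have precedents. Our use of eigenfunction expansions follows \citet{silverman} and \citet{gq}. Reducing a convex estimation problem to a score bound and a curvature bound is standard, and \citet{hs} is close to our Lemma~\ref{lem:det}, including its localization step. The conditional independence of induced order statistics is due to \citet{bhat}. The quantile form of univariate support points is known \citep[see][]{brocker}. Lemma~\ref{lem:block} adapts Koksma's inequality \citep{kn}, and the randomized algorithm is stratified sampling with one draw per stratum \citep{cochran}. Our contribution is the combination of these tools for conditional support points, together with the counterexample.

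Section~\ref{sec:method} fixes the framework and Section~\ref{sec:alg} describes the two algorithms. Section~\ref{sec:theory} states the convergence results, Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:end} closes with open questions. All proofs are in the Supplementary Materials at the end of the paper. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $N$, $K$ or $\lambda$.

\section{Methodology}\label{sec:method}

Let $(\bx_i,y_i)$, $i=1,\dots,N$, be independent with law $P$, where $N=N(n)\ge n$. The response lies in a bounded interval, which we take to be $[0,1]$. Write $P_{\bX}$ for the covariate law, $P_N$ for the empirical measure of the data, and $P_n$ for that of the $n$ selected points. We abbreviate $\int g\dd P$ to $Pg$.

\subsection{Support points}

The $m$ support points of a real random variable $W$ are the minimizers of
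\begin{equation}\label{energy}
\frac2m\sum_{j=1}^m\E|z_j-W|-\frac1{m^2}\sum_{i,j=1}^m|z_i-z_j|
=\frac2m\sum_{j=1}^m\Bigl\{\E|z_j-W|-\frac{2j-1-m}{m}z_j\Bigr\}
\end{equation}
over $z_1\le\dots\le z_m$. The $j$th summand on the right is convex, with right derivative $2\{\Pr(W\le z_j)-t_j\}$, where $t_j=(j-1/2)/m$. If $Q$ is the left-continuous quantile function of $W$, the minimizers are therefore exactly the points
\begin{equation}\label{quantile}
z_j\in[Q(t_j),Q(t_j+)],\qquad j=1,\dots,m.
\end{equation}

\subsection{Continuous ranked probability score}

An estimator $\widehat F$ of the conditional distribution function $F$ is judged by its squared $L_2$ discrepancy, averaged over the covariates:
$$
\cD=\int_{\mathcal X}\int_0^1\{\widehat F(y\mid\bx)-F(y\mid\bx)\}^2\dd y\dd P_{\bX}(\bx).
$$
This is the quantity $\E_{\bX}\{D_2^2(\widehat F,F)\}$ of \citet{cz}. It equals the expected continuous ranked probability score of $\widehat F$ at a new observation, minus that of $F$. Our bounds on $\cD$ also hold if the average is taken over $\bx_1,\dots,\bx_N$; see Section~S.7.

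\subsection{Penalized likelihood estimation}\label{sec:ple}

Let $\cH$ be a reproducing kernel Hilbert space on $\mathcal X\times[0,1]$ with a bounded measurable kernel, and let $J$ be a squared seminorm on $\cH$. Each $\eta\in\cH$ defines a conditional density $e^{\eta(\bx,y)}/\int_0^1e^{\eta(\bx,t)}\dd t$. The true density $f(y\mid\bx)$ corresponds to $\eta_0\in\cH$.

Denote the conditional mean, covariance and variance under $\eta$ by $u_\eta(g)$, $v_\eta(g,h)$ and $v_\eta(g)$. These are functions of $\bx$, and we drop the subscript when $\eta=\eta_0$. Put
$$
\bar g=g-u(g),\qquad V(g)=Pv(g)=P\bar g^2,\qquad \|g\|^2=V(g)+\lambda J(g).
$$
The estimator $\widehat\eta$, with distribution function $\widehat F$, minimizes over $\cH$ the convex functional
\begin{equation}\label{crit}
L(\eta)=P_n\Bigl\{\log\int_0^1e^{\eta(\bx,t)}\dd t-\eta(\bx,y)\Bigr\}+\frac\lambda2J(\eta).
\end{equation}
Its symmetrized Kullback--Leibler distance from the truth is $\SKL=P\{u_{\widehat\eta}(\widehat\eta-\eta_0)-u(\widehat\eta-\eta_0)\}$. The standard conditions are as follows \citep{gu95,gu13}.

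\begin{assumption}\label{a1}
$V+J$ is an equivalent squared norm on $\cH$, and $V$ is completely continuous with respect to $J$. Thus $\cH$ has a basis $\{\phi_\nu\}$ with $V(\phi_\nu,\phi_\mu)=\delta_{\nu\mu}$ and $J(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu\mu}$.
\end{assumption}
\begin{assumption}\label{a2}
For some $r>1$ and $\beta>0$, we have $\rho_\nu\ge\beta\nu^r$ for all large $\nu$.
\end{assumption}
\begin{assumption}\label{a3}
There are constants $0<c_1\le1\le c_2$ such that, with probability tending to one, $\widehat\eta$ exists and every $\eta$ on the segment from $\eta_0$ to $\widehat\eta$ satisfies
\begin{equation}\label{curv}
c_1v(g)\le v_\eta(g)\le c_2v(g)\qquad\text{for all }g\in\cH.
\end{equation}
\end{assumption}
\begin{assumption}\label{a4}
$P\{v(\phi_\nu,\phi_\mu)^2\}\le c_3<\infty$ for all $\nu$ and $\mu$.
\end{assumption}

\section{Algorithm}\label{sec:alg}

\subsection{Conditional support points}

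Fix a partition $B_1,\dots,B_K$ of $\mathcal X$, which may depend on $n$. Let $N_k$ count the observations in $B_k$.

\begin{algorithm}[\citealp{cz}]\label{alg1}\leavevmode
\begin{enumerate}[Step 1.]
\item Round the numbers $nN_k/N$ up or down to integers $n_k$ with sum $n$.
\item In cell $k$, compute support points $y^*_{k1}\le\dots\le y^*_{kn_k}$ of the empirical distribution of the responses.
\item Let $\widetilde y_{kj}$ be the response in the cell nearest to $y^*_{kj}$, and let $\bx^*_{kj}$ be its covariate. Minimize \eqref{crit} using the points $(\bx^*_{kj},y^*_{kj})$.
\end{enumerate}
\end{algorithm}

Rounding and ties may be settled by any rule that uses only the responses and the cell labels.

\subsection{Randomized conditional support points}

\begin{algorithm}\label{alg2}\leavevmode
\begin{enumerate}[Step 1.]
\item Sort the observations by cell, and by response within each cell.
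\item For $j=1,\dots,n$, draw $T_j$ independently and uniformly from $((j-1)/n,j/n]$.
\item Minimize \eqref{crit} using the observations in positions $\lceil NT_1\rceil,\dots,\lceil NT_n\rceil$.
\end{enumerate}
\end{algorithm}

The two algorithms are closely related. When every $nN_k/N$ is an integer, \eqref{quantile} shows that the fixed choice $T_j=(j-1/2)/n$ produces an output of Algorithm~\ref{alg1}.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Distributional convergence}

For a function $a$ on $[0,1]$, let $\TV(a)$ be its total variation and put $\|a\|_{\BV}=\sup|a|+\TV(a)$. Our upper bounds use only the following property of support points.

\begin{lemma}\label{lem:block}
Almost surely, Algorithm~\ref{alg1} takes its $n$ covariates from $n$ different observations. Moreover, for every cell $k$ and all functions $a,w$ of bounded variation,
$$
\Bigl|\sum_{j=1}^{n_k}a(y^*_{kj})\,w(\widetilde y_{kj})-\frac nN\sum_{i:\,\bx_i\in B_k}a(y_i)w(y_i)\Bigr|\le\|a\|_{\BV}\|w\|_{\BV}.
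$$
\end{lemma}

The case $w=1$ already gives the distributional convergence in Theorem~1 of \citet{cz}. We make explicit that the cells shrink, and we need no bounds or continuity for the densities.

\begin{theorem}\label{thm:dist}
If the largest cell diameter $\Delta_n$ tends to zero and $K/n\to0$, then under Algorithm~\ref{alg1} the measure $P_n$ converges weakly to $P$, almost surely.
\end{theorem}

\subsection{Error convergence rate}

From now on, suppose that $A^2=\sum_\nu\rho_\nu^pV(\eta_0,\phi_\nu)^2<\infty$ for some $p\in[1,2]$. The next lemma is deterministic and applies to any $n$ points.

\begin{lemma}\label{lem:det}
Let Assumption~\ref{a1} hold, and suppose that for all $g\in\cH$
\begin{equation}\label{two}
|P_n\bar g|\le\varepsilon\|g\|,\qquad |P_nv(g)-V(g)|\le\tfrac12\|g\|^2 .
\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{curv} holds on the segment from $\eta_0$ to $\widehat\eta$, then
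$$
\|\widehat\eta-\eta_0\|\le\frac2{c_1}(\varepsilon+A\lambda^{p/2}),\qquad 4\cD\le\SKL\le c_2\|\widehat\eta-\eta_0\|^2 .
$$
\item If $\sup|\bar g|\le\kappa\|g\|$ for all $g\in\cH$, and $4e\kappa(\varepsilon+A\lambda^{p/2})<1$, then $\widehat\eta$ exists and the hypothesis of (a) holds with $c_1=1/e$ and $c_2=e$.
\end{enumerate}
\end{lemma}

It remains to verify \eqref{two}. For Algorithm~\ref{alg1} only, we use a further condition.

\begin{assumption}\label{a5}
The members of $\cH$ are continuous in $y$, and, with $r>1$,
\begin{enumerate}[(i)]
\item $P_{\bX}(B_k)\ge c/K$ for all $k$;
\item $M=\sup_{\bx}\TV\{\eta_0(\bx,\cdot)\}<\infty$;
\item $\sup\bar g^2\le C\lambda^{-1/r}\|g\|^2$ for all $g\in\cH$ and $0<\lambda\le1$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:split}
For either algorithm, $P_n-P=Z+R$, where $Z$ and $R$ are random finite signed measures and, for every bounded $g$,
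\begin{equation}\label{var}
\E(Zg)^2\le n^{-1}(\E P_ng^2+Pg^2).
\end{equation}
For Algorithm~\ref{alg2}, $R=0$ and $\E P_n=P$. For Algorithm~\ref{alg1} under Assumption~\ref{a5}, almost surely, all bounded $g$ that are continuous in $y$ satisfy
\begin{equation}\label{bias}
|Rg|\le\frac{CK}{n}\int\|g(\bx,\cdot)\|_{\BV}\dd P_{\bX}(\bx).
\end{equation}
\end{lemma}

Thus $Z$ behaves like the error of an independent sample, while $R$ is a quadrature error. The effect of $R$ on the estimator is governed by
$$
\tau_\lambda=\sup_{\|g\|\le1}\int\TV\{g(\bx,\cdot)\}\dd P_{\bX}(\bx).
$$

\begin{theorem}\label{thm:main}
Let $\lambda\to0$ and $n\lambda^{2/r}\to\infty$.
\begin{enumerate}[(a)]
\item For Algorithm~\ref{alg2} under Assumptions~\ref{a1}--\ref{a4}, both $\cD$ and $\SKL$ are $O_p(n^{-1}\lambda^{-1/r}+\lambda^p)$.
\item For Algorithm~\ref{alg1} under Assumptions~\ref{a1}, \ref{a3} and \ref{a5}, if $K/n\to0$, both $\cD$ and $\SKL$ are
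$$
O_p\{n^{-1}\lambda^{-1/r}+\lambda^p+(K\tau_\lambda/n)^2\}.
$$
If also $K^2\tau_\lambda^2=O(n\lambda^{-1/r})$, the rate is \eqref{rate} and Assumption~\ref{a3} may be omitted.
\end{enumerate}
With $\lambda\asymp n^{-r/(pr+1)}$, the rate \eqref{rate} becomes $O_p\{n^{-pr/(pr+1)}\}$.
\end{theorem}

\citet{cz} illustrate their theorem with Sobolev spaces. In that case all of our conditions can be checked, and no assumption on the estimator remains.

\begin{corollary}\label{cor}
Let $\mathcal X=[0,1]^d$ be divided into $K$ equal cubes, and let $\bX$ have a density bounded away from zero and infinity. For an integer $s>(d+1)/2$, take
$$
\cH=\Bigl\{g\in\mathcal W_2^s([0,1]^{d+1}):\int_0^1g(\cdot,y)\dd y=0\Bigr\},\qquad J(g)=\sum_{|\alpha|=s}\int(\partial^\alpha g)^2 .
$$
If $\eta_0\in\cH$, $\lambda\asymp n^{-2s/(2s+d+1)}$ and $K=O\{n^{(s+d)/(2s+d+1)}\}$, then Algorithm~\ref{alg1} gives $\cD=O_p\{n^{-2s/(2s+d+1)}\}$. In particular, $K=O(n^{1/2})$ always suffices.
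\end{corollary}

\section{A Counterexample}\label{sec:counter}

We now show that the extra term in Theorem~\ref{thm:main}(b) cannot be deleted. Let $(X,Y)$ be uniform on $[0,1]^2$, so that $\eta_0=0$ and $A=0$. For $\alpha>0$, take the Weierstrass function
$$
\psi(y)=-c_\alpha\sum_{l\ge0}3^{-\alpha l}\cos(2\pi3^ly),
$$
with $c_\alpha>0$ chosen so that $\int_0^1\psi^2=1$. Put $\phi_0=\psi(y)$ and $\phi_\nu=\sqrt2\cos(\pi\nu x)\psi(y)$ for $\nu\ge1$. Let $\cH$ consist of the sums $g=\sum_\nu a_\nu\phi_\nu$ with $J(g)=\sum_\nu\nu^ra_\nu^2<\infty$.

Given $\gamma\in(0,1)$, let $m$ run through the powers of $3$, and set $K=\lceil m^{\gamma/(1-\gamma)}\rceil$ and $n=Km$. Then $K\sim n^\gamma$. Apply Algorithm~\ref{alg1} with $K$ equal intervals, rounding to the nearest integers in Step~1 whenever these sum to $n$.

\begin{theorem}\label{thm:counter}
Suppose that $\theta=2\alpha(1-\gamma)<1$. Let $p\in[1,2]$, let $r>1$ satisfy $1/(pr+1)<\min(\theta,1-\theta)$, and put $\lambda=n^{-r/(pr+1)}$. If $N$ grows sufficiently fast with $n$, then Assumptions~\ref{a1}--\ref{a5} hold and $n\lambda^{2/r}\to\infty$, but
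$$
\Pr(\cD\ge cn^{-\theta})\to1,\qquad\text{whereas}\qquad n^{-1}\lambda^{-1/r}+\lambda^p=o(n^{-\theta}).
$$
\end{theorem}

For instance, $\gamma=3/5$, $\alpha=9/8$, $p=2$ and $r=6$ give an error of order at least $n^{-9/10}$, while \eqref{rate} asserts $n^{-12/13}$. Both the number of cells and the number of points per cell diverge. The eigenfunctions are uniformly bounded, so stronger moment conditions in Assumption~\ref{a4} would not help. Since the lower bound holds with probability tending to one, averaging $\cD$ over the data would not help either.

For any $\gamma>1/2$ we may take $\alpha>1$. Then $\psi$ is continuously differentiable and $\tau_\lambda\le\TV(\psi)<\infty$. With such a bounded $\tau_\lambda$, Theorem~\ref{thm:main}(b) gives \eqref{rate} whenever $K=O(n^{1/2})$. Hence $1/2$ is the largest exponent that works for all $r$.

\section{Conclusion}\label{sec:end}

Conditional support points apply a midpoint rule to the responses and attach conditionally independent covariates. This description gives a short proof of the error rate. It also exposes a quadrature bias that the conditions for independent data do not control. The bias can be kept small by limiting the number of cells, or removed by randomizing the quantile levels.

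Two questions about the unchanged algorithm are left open. We do not know how far Assumption~\ref{a5} can be weakened. Also, Corollary~\ref{cor} covers $K=n^{3/5}$ only when $s\le2d-3$. It uses a first-order quadrature bound, and we do not claim that its range of $K$ is sharp.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1\quad Proofs of Lemma~\ref{lem:block} and Theorem~\ref{thm:dist}}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Fix a cell. If $n_k=0$, then $nN_k/N<1$ and the bound is immediate. Otherwise $1\le n_k\le N_k$. Let $Q$ be the empirical quantile function of the responses in the cell, with $Q(0)=0$. The endpoints of the $j$th interval in \eqref{quantile} are observed responses, so this interval contains $\widetilde y_{kj}$ as well as $y^*_{kj}$.

The responses are almost surely distinct. The $i$th smallest lies in the $j$th interval only if $i-1\le(j-1/2)N_k/n_k\le i$. Two values of $j$ for the same $i$ would force $N_k=n_k$ and make $j-1/2$ an integer. So no observation is used twice.

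The intervals $I_j=[Q((j-1)/n_k),Q(j/n_k)]$ have disjoint interiors. The interval $I_j$ contains $y^*_{kj}$, $\widetilde y_{kj}$, and $Q(t)$ for $(j-1)/n_k\le t\le j/n_k$. Writing $\osc$ for oscillation, we get
$$
\Bigl|a(y^*_{kj})w(\widetilde y_{kj})-n_k\int_{(j-1)/n_k}^{j/n_k}(aw)(Q(t))\dd t\Bigr|\le\sup|w|\,\osc_{I_j}a+\sup|a|\,\osc_{I_j}w .
$$
The sum of these bounds over $j$ is at most $\sup|w|\TV(a)+\sup|a|\TV(w)$. The integrals add up to the average of $aw$ over the cell. Replacing the factor $n_k$ by $nN_k/N$ costs at most $\sup|a|\sup|w|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $g$ be $1$-Lipschitz with $|g|\le1$. Move all covariates in $B_k$ to one point $\mathbf c_k\in B_k$, and apply Lemma~\ref{lem:block} with $a=g(\mathbf c_k,\cdot)$ and $w=1$. This gives $|P_ng-P_Ng|\le2\Delta_n+2K/n\to0$. Finally, $P_N$ converges weakly to $P$ almost surely.
\end{proof}

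\subsection*{S.2\quad Proof of Lemma~\ref{lem:det}}

Let $h\in\cH$. Since $t^2/(1+t)\le t^p$ for $t\ge0$, the Cauchy--Schwarz inequality gives
$$
\lambda|J(\eta_0,h)|\le\Bigl\{\sum_\nu\frac{(\lambda\rho_\nu)^2}{1+\lambda\rho_\nu}V(\eta_0,\phi_\nu)^2\Bigr\}^{1/2}\|h\|\le A\lambda^{p/2}\|h\|.
$$
For bounded $g$, the derivative of $u_{\eta_0+th}(g)$ in $t$ is $v_{\eta_0+th}(g,h)$. If \eqref{curv} holds between $\eta_0$ and $\eta_0+h$, it follows from \eqref{two} that
\begin{align}
\frac{\mathrm d}{\mathrm dt}L(\eta_0+th)\Big|_{t=1}
&=\int_0^1P_nv_{\eta_0+th}(h)\dd t+\lambda J(h)-P_n\bar h+\lambda J(\eta_0,h)\notag\\
&\ge\frac{c_1}2\|h\|^2-(\varepsilon+A\lambda^{p/2})\|h\|.\label{basic}
\end{align}

(a) For $h=\widehat\eta-\eta_0$ the left side vanishes, which gives the bound on $\|h\|$. An indicator has variance at most $1/4$, so
\begin{equation}\label{point}
4\{\widehat F(y\mid\cdot)-F(y\mid\cdot)\}^2=4\Bigl\{\int_0^1v_{\eta_0+th}(1_{[0,y]},h)\dd t\Bigr\}^2\le\int_0^1v_{\eta_0+th}(h)\dd t\le c_2v(h).
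\end{equation}
The last integral equals $u_{\widehat\eta}(h)-u(h)$. Integrating over $y$ and $\bx$ yields $4\cD\le\SKL\le c_2V(h)$.

(b) On the ball $\|h\|\le1/(2\kappa)$ we have $|\bar h|\le1/2$. The density ratio $e^{\bar h}/u(e^{\bar h})$ then lies in $[1/e,e]$. A variance is a minimal mean squared deviation, so \eqref{curv} holds for $\eta=\eta_0+h$ throughout the ball, with $c_1=1/e$ and $c_2=e$. By \eqref{basic}, the outward radial derivative of $L(\eta_0+h)$ is positive on the boundary. A continuous convex functional attains its minimum on a closed ball of a Hilbert space. By convexity along rays, this minimum is global and no minimizer lies outside the ball.\qed

\subsection*{S.3\quad Proof of Lemma~\ref{lem:split}}

For Algorithm~\ref{alg2}, let $\cG$ be the $\sigma$-field of the full data. For Algorithm~\ref{alg1}, let $\cG$ be generated by the responses and the cell labels. In both cases \emph{the selected points are independent given $\cG$}. For Algorithm~\ref{alg2} this is the independence of the $T_j$. For Algorithm~\ref{alg1}, the covariates $\bx_1,\dots,\bx_N$ are independent given $\cG$. The support points and the selected indices are $\cG$-measurable, and the indices are distinct by Lemma~\ref{lem:block}.

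Define
$$
Z_1=P_n-\E(P_n\mid\cG),\qquad Z_2=\E(P_N\mid\cG)-P,\qquad R=\E(P_n-P_N\mid\cG),
$$
and put $Z=Z_1+Z_2$. Conditional independence gives $\E(Z_1g)^2\le n^{-1}\E P_ng^2$. Jensen's inequality gives $\E(Z_2g)^2\le N^{-1}Pg^2$. The two terms are orthogonal, which proves \eqref{var}.

For Algorithm~\ref{alg2}, the laws of the $T_j$ average to the uniform law on $(0,1]$. Hence $\E(P_n\mid\cG)=P_N$, so $R=0$ and $\E P_n=P$.

For Algorithm~\ref{alg1}, let $\pi_k$ be the law of $\bX$ given $\bX\in B_k$. Given $\cG$, a covariate in cell $k$ with response $y$ has density
$$
w_k(\bx,y)=f(y\mid\bx)\Big/\int f(y\mid\bx')\dd\pi_k(\bx')
$$
with respect to $\pi_k$. By Assumption~\ref{a5}(ii), the numerator and denominator lie in $[e^{-M},e^M]$ and have variation at most $Me^M$ in $y$. Thus $\|w_k(\bx,\cdot)\|_{\BV}\le C$. Now
$$
Rg=\frac1n\sum_k\int\Bigl\{\sum_jg(\bx,y^*_{kj})w_k(\bx,\widetilde y_{kj})-\frac nN\sum_{i:\,\bx_i\in B_k}g(\bx,y_i)w_k(\bx,y_i)\Bigr\}\dd\pi_k(\bx).
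$$
Lemma~\ref{lem:block} bounds the integrand in absolute value by $C\|g(\bx,\cdot)\|_{\BV}$. Assumption~\ref{a5}(i) gives $\sum_k\pi_k\le CKP_{\bX}$, and \eqref{bias} follows.\qed

\subsection*{S.4\quad Proof of Theorem~\ref{thm:main}}

The functions $\xi_\nu=(1+\lambda\rho_\nu)^{-1/2}\phi_\nu$ form an orthonormal basis for $\|\cdot\|$. Expansions in this basis converge uniformly, because the kernel is bounded. By the Cauchy--Schwarz inequality, every $g\in\cH$ satisfies $|Z\bar g|\le\zeta_1\|g\|$ and $|Zv(g)|\le\zeta_2\|g\|^2$, where
$$
\zeta_1^2=\sum_\nu(Z\bar\xi_\nu)^2,\qquad \zeta_2^2=\sum_{\nu,\mu}\{Zv(\xi_\nu,\xi_\mu)\}^2.
$$
Put $S_1=\sum_\nu\bar\xi_\nu^2$ and $S_2=\sum_{\nu,\mu}v(\xi_\nu,\xi_\mu)^2$. We claim that
\begin{equation}\label{zeta}
\E\zeta_l^2\le n^{-1}(\E P_nS_l+PS_l)\le Cn^{-1}\lambda^{-l/r},\qquad l=1,2.
\end{equation}
The first inequality is a sum of instances of \eqref{var}. For the second, in case (a) we have $\E P_n=P$, and Assumptions~\ref{a2} and \ref{a4} give
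$$
PS_1=\sum_\nu\frac1{1+\lambda\rho_\nu}\le C+\int_0^\infty\frac{\mathrm dt}{1+\lambda\beta t^r}\le C\lambda^{-1/r},\qquad PS_2\le c_3(PS_1)^2.
$$
In case (b), Assumption~\ref{a5}(iii) gives the pointwise bounds
$$
S_1=\sup_{\|g\|\le1}\bar g^2\le C\lambda^{-1/r},\qquad S_2\le\Bigl\{\sum_\nu v(\xi_\nu)\Bigr\}^2=u(S_1)^2\le C\lambda^{-2/r}.
$$
This proves \eqref{zeta}.

Now $P\bar g=0$, $\|\bar g(\bx,\cdot)\|_{\BV}\le2\TV\{g(\bx,\cdot)\}$, and $v(g)$ is constant in $y$. Lemma~\ref{lem:split} therefore yields, for all $g\in\cH$,
\begin{equation}\label{final}
|P_n\bar g|\le(\zeta_1+CK\tau_\lambda/n)\|g\|,\qquad |P_nv(g)-V(g)|\le(\zeta_2+CK/n)\|g\|^2,
\end{equation}
where the terms containing $K$ are absent in case (a). By \eqref{zeta}, $\zeta_1^2=O_p(n^{-1}\lambda^{-1/r})$ and $\zeta_2=o_p(1)$. So \eqref{two} holds with probability tending to one, with $\varepsilon$ equal to the first coefficient in \eqref{final}. Lemma~\ref{lem:det}(a) gives both rates.

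Finally, suppose in case (b) that $K^2\tau_\lambda^2=O(n\lambda^{-1/r})$. With $\kappa^2=C\lambda^{-1/r}$,
$$
\kappa^2(\varepsilon+A\lambda^{p/2})^2=O_p(n^{-1}\lambda^{-2/r}+\lambda^{p-1/r})=o_p(1).
$$
Assumption~\ref{a3} then follows from Lemma~\ref{lem:det}(b).\qed

\subsection*{S.5\quad Proof of Corollary~\ref{cor}}

We use three standard facts about $\mathcal W_2^s([0,1]^{d+1})$ for an integer $s>(d+1)/2$ \citep{af}. First, $\int g^2+J(g)$ is an equivalent squared norm, and it dominates $\sup g^2+\int(\partial_yg)^2$. Second, the space consists of continuous functions and embeds compactly in $L_2$. Third, the restriction $g\mapsto g(\bx,\cdot)$ is bounded into $\mathcal W_2^{s-d/2}([0,1])$, uniformly in $\bx$.

Since $s$ is an integer, $s-d/2\ge1$, and the third fact gives Assumption~\ref{a5}(ii). Hence $f(y\mid\bx)$ is bounded away from zero and infinity, and $V(g)\asymp\int g^2$ on $\cH$. Assumption~\ref{a1} follows, and Assumption~\ref{a5}(i) is clear.

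Cut $[0,1]^{d+1}$ into cubes of side $b=1/\lceil\lambda^{-1/(2s)}\rceil$. Rescaling the first fact to each cube and summing gives
$$
b^{d+1}\sup g^2+b^2\int(\partial_yg)^2\le C\Bigl\{\int g^2+b^{2s}J(g)\Bigr\}\le C\|g\|^2 .
$$
Thus Assumption~\ref{a5}(iii) holds with $r=2s/(d+1)$, and $\tau_\lambda^2\le C\lambda^{-1/s}$. The hypothesis on $K$ says that $K^2=O(n\lambda^{1/s-1/r})$. Also $K/n\to0$ and $n\lambda^{2/r}\to\infty$. Apply Theorem~\ref{thm:main}(b) with $p=1$.\qed

\subsection*{S.6\quad Proof of Theorem~\ref{thm:counter}}

Every $g\in\cH$ has the form $a(x)\psi(y)$, with $\bar g=g$, $v(g)=a^2$ and $V(g)=\int a^2$. The $\phi_\nu$ are uniformly bounded and $\rho_\nu=\nu^r$. Hence $\sup g^2\le C\sum_\nu(1+\lambda\nu^r)^{-1}\|g\|^2$, and Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and \ref{a5} hold. The choice of $r$ and $\lambda$ gives $n\lambda^{2/r}\to\infty$ and
\begin{equation}\label{orders}
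n^{-1}\lambda^{-1/r}=\lambda^p=o(n^{-\theta}),\qquad \lambda^{-1/r}n^{-\theta}\to0.
\end{equation}

\emph{The quadrature bias.} The average of $\cos(2\pi3^ly)$ over the midpoints $t_j=(j-1/2)/m$ is $0$ if $3^l<m$ and $-1$ if $3^l\ge m$. Therefore
$$
\delta:=\frac1m\sum_{j=1}^m\psi(t_j)=\frac{c_\alpha m^{-\alpha}}{1-3^{-\alpha}}\asymp n^{-\theta/2}.
$$
Fix $n$ and let $N\to\infty$. Almost surely, every $n_k$ eventually equals $m$, and $y^*_{kj}\to t_j$ by \eqref{quantile}. So for $N\ge N_0(n)$, with probability at least $1-1/n$, all cells satisfy
$$
n_k=m,\qquad \delta_k:=\frac1m\sum_j\psi(y^*_{kj})\in[\delta/2,2\delta].
$$
We work on this $\cG$-measurable event. The bounds below hold with probability tending to one.

\emph{Assumption~\ref{a3}.} Given $\cG$, the selected covariates are uniform on their cells. Hence, for $g=a\psi$,
$$
|\E(P_ng\mid\cG)|=\Bigl|\sum_k\delta_k\int_{B_k}a\Bigr|\le2\delta\|g\|.
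$$
The measure $Z_1$ of Section~S.3 satisfies \eqref{var}, and therefore \eqref{zeta}. By \eqref{orders}, $\sup_{\|g\|\le1}|Z_1g|=o_p(\delta)$. Together with the second bound in \eqref{final}, this proves \eqref{two} with $\varepsilon=3\delta$. By \eqref{orders}, Lemma~\ref{lem:det}(b) applies. So Assumption~\ref{a3} holds, and $\widehat\eta=\widehat a\psi$ satisfies
$$
\|\widehat\eta\|\le6e\delta,\qquad \sup|\widehat a|\le C\lambda^{-1/(2r)}\delta\to0.
$$
In fact, \eqref{curv} holds on the fixed convex set $\{\eta:\sup|\eta|\le1/2\}$. This set also contains the linearized estimator used in Gu's theory, whose norm here is at most $\varepsilon$.

\emph{The lower bound.} The direction $\phi_0=\psi$ is not penalized, so stationarity of $L$ gives $P_nu_{\widehat\eta}(\psi)=P_n\psi\ge\delta/2$. On the other hand, $|u_{\widehat\eta}(\psi)|=|\widehat a|\int_0^1v_{t\widehat\eta}(\psi)\dd t\le e|\widehat a|$. Using \eqref{final} again,
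$$
\frac{\delta^2}{4e^2}\le P_n\widehat a^2=P_nv(\widehat\eta)=\int\widehat a^2+o_p(\delta^2).
$$
Finally, $\widehat F(y\mid x)-y=\widehat a(x)\int_0^y\psi+O\{\widehat a(x)^2\}$ uniformly in $x$ and $y$. Hence
\begin{equation}\label{lower}
\int_0^1\{\widehat F(y\mid x)-y\}^2\dd y\ge c\,\widehat a(x)^2\qquad\text{for all }x.
\end{equation}
Integrating over $x$ gives $\cD\ge c\delta^2\asymp n^{-\theta}$.\qed

\subsection*{S.7\quad Averaging over the observed covariates}

The measure $P_N-P$ satisfies $\E\{(P_N-P)g\}^2\le n^{-1}Pg^2$. The proof of \eqref{zeta} then gives $|P_Nv(g)-V(g)|\le o_p(1)\|g\|^2$, uniformly over $g\in\cH$. The inequalities \eqref{point} and \eqref{lower} hold at every covariate value, so they may be integrated against $P_N$ instead of $P$. All our upper and lower bounds on $\cD$ therefore hold for the average over $\bx_1,\dots,\bx_N$ as well.

\end{document}
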